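# Short Proofs for the Geometry of Sigmoid Loss Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contrastive pretraining tends to place image and text embeddings in separate regions of the sphere. Bangachev, Bresler, Noman and Polyanskiy explained this *modality gap* for zero-loss configurations. If $N\ge d+2$ pairs in $\mathbb R^d$ have positive matching and negative mismatched inner products, then a hyperplane separates the modalities with at most $d$ exceptions. Their proof combines Helly's theorem, hyperplane separation and Carathéodory's theorem. We give a proof that needs only a nearest point and one linear dependence. It also lowers the number of exceptions to $d-1$, which is optimal. We then shorten the proofs of their characterization of minimizers and their cardinality bound. The new cardinality argument shows that their extremal problem for constellations is the spherical code problem, up to one dimension.

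## 1 Introduction

**Background.** A pair of encoders maps $N\ge2$ image-caption pairs to unit vectors $U_i,V_i\in\mathbb S^{d-1}$. SigLIP [ZMKB23] trains the encoders, an inverse temperature $t>0$ and a bias $b$ by minimizing

$$
\mathcal L=\sum_{i}\log\big(1+e^{\,b-t\langle U_i,V_i\rangle}\big)+\sum_{i\ne j}\log\big(1+e^{\,t\langle U_i,V_j\rangle-b}\big).\tag{1}
$$

Bangachev, Bresler, Noman and Polyanskiy [BBNP25] describe the minimizers through *$(m,\beta)$-constellations*. These are the configurations with

$$
\langle U_i,V_i\rangle\ge\beta+m\quad\forall i,\qquad\qquad \langle U_i,V_j\rangle\le\beta-m\quad\forall i\ne j.\tag{2}
$$

Here $m\ge0$ is the *margin* and $\beta$ is the *relative bias*. Their description is elementary, and most of the work goes into its geometric consequences. We take the following one as their main theorem.

> **Modality gap** [BBNP25, Theorem 3.6]. Let $N\ge d+2$. Assume $\langle U_i,V_i\rangle>0$ for all $i$ and $\langle U_i,V_j\rangle<0$ for all $i\neq j$. Then some unit vector $h$ satisfies $\langle h,U_i\rangle>0$ for every $i$, and $\langle h,V_j\rangle<0$ for at least $N-d$ indices $j$.

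**Our Contributions.** We reprove this theorem, along with the other two principal results of [BBNP25]. No proof below relies on a lemma of that paper or on a cited theorem.

**1. The Modality Gap from One Linear Dependence.** The original proof has three stages:

1. Helly's theorem gives a vector that is positive on every $U_i$.
2. A projection argument moves this vector into $\operatorname{conv}(U_1,\dots,U_N)$.
3. Carathéodory's theorem, applied in a cross-section of the cone over the $U_i$, controls its signs on the $V_j$.

We treat the $V_j$ first. One linear dependence shows that *every* point of the convex hull is negative on all but $d-1$ of them. Hence the hull misses the origin, and its point of smallest norm is the separator (Theorem 3.4). This removes Helly's theorem, the cross-section and the need for a sparse representation.

**2. Constellations Are Spherical Codes.** The original cardinality bound selects a random sub-constellation, expands a quadratic form over it, and invokes Shannon's cap asymptotics. We show in three lines that the normalized midpoints of a constellation form a spherical code (Theorem 3.2). The bound is then the classical one for codes, for which we include a short proof.

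**3. Zero Loss from One Formula.** Both directions of the characterization, and the rate of convergence, follow from a closed form for the largest exponent in (1) (Theorem 3.1). Here we only condense the original argument.

## 2 Background and Prior Work

**Sigmoid Loss and the Modality Gap.** The gap was observed by Liang et al. [LZK+22]. Chowers et al. [CNBW26] study it through training dynamics and robustness. Lee, Chang and Sohn [LCS24] analyze the sigmoid loss for $d\ge N$. The idea of appending a coordinate with opposite signs in the two modalities, used in both constructions below, is theirs.

The closest work is [BBNP25], and we know of no other proof of its modality gap theorem. The follow-up [BBKP26] studies margin and dimension for general relevance matrices. The sums and differences $U_i\pm V_i$ already occur in [BBNP25, Appendix B], where they are added over a set of indices. We compare them two at a time.

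**Classical Ideas.** The ingredients of our main proof are standard.

- Subtracting a multiple of a dependence until a coefficient vanishes is the step that the usual proof of Carathéodory's theorem iterates. We perform it once.
- Testing a dependence against a spare vector comes from the textbook proof that $\mathbb R^d$ holds at most $d+1$ pairwise obtuse vectors (see [Ran55] for this fact).
- The minimum-norm point of a polytope is a familiar separator [Wol76]. Minimum-norm points appear in related settings in [BBKP26, Lemma 1] and, together with Radon's theorem, in [AAK+26].

The exponent in Proposition 1 is Rankin's [Ran55]. Our proof of it follows the Johnson and Elias–Bassalygo arguments of coding theory.

## 3 Main Results

The main proof is in Section 3.3 and can be read on its own.

### 3.1 Characterization of Zero-Loss Configurations

For any configuration, put

$$
P=\min_i\langle U_i,V_i\rangle,\qquad Q=\max_{i\ne j}\langle U_i,V_j\rangle,\qquad m^*=\frac{P-Q}2,\qquad \beta^*=\frac{P+Q}2 .
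$$

The next statement contains [BBNP25, Theorems 3.1 and 3.2].

**Theorem 3.1 (Global Minimizers and Constellations).**

*(a) If $\mathcal L\to0$ along a sequence of configurations and parameters, then along a subsequence $b/t$ converges to some $\beta$, and the configurations converge to an $(m,\beta)$-constellation with $m\ge 0$.*

*(b) Fix an $(m,\beta)$-constellation with $m>0$ and let $t\to\infty$. Then $\mathcal L\to0$ for $b=\beta t$. Moreover, $\inf_b\mathcal L=e^{-tm^*+O(1)}$, and the infimum is attained at $b=\beta^*t+O(1)$.*

*Proof.* The largest of the $N^2$ exponents in (1) is

$$
M=\max(b-tP,\;tQ-b)=|b-t\beta^*|-tm^*,
$$

and $\log(1+e^M)\le\mathcal L\le N^2e^M$.

(a) Eventually $\mathcal L<\log2$. Then $M<0$, so $-1\le Q<b/t<P\le1$. Compactness gives a convergent subsequence. Its limit has $Q\le\beta\le P$, which is (2) with $m=0$.

(b) For $b=\beta t$ we have $M\le-tm$, so $\mathcal L\to0$. A minimizing $b$ exists because $\mathcal L\to\infty$ as $|b|\to\infty$. Comparing it with $\beta^*t$ gives $\mathcal L\le N^2e^{-tm^*}$. For large $t$ this forces $M<0$, and hence

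$$
\tfrac12e^{|b-t\beta^*|}e^{-tm^*}=\tfrac12e^M\le\mathcal L\le N^2e^{-tm^*}.
$$

Both remaining claims follow. ∎

### 3.2 Cardinality Bounds via Midpoints

A *$(d,\alpha)$-code* is a family in $\mathbb S^{d-1}$ whose pairwise inner products are at most $\alpha$. Let $\mathsf N_{\mathsf{SC}}(d,\alpha)$ be the largest size of such a code. Let $\mathsf N_{\mathsf{MRB}}(d,m,\beta)$ be the largest number of pairs in an $(m,\beta)$-constellation in $\mathbb S^{d-1}$. Determining the latter is [BBNP25, Problem 1].

In Theorems 3.2 and 3.3 we assume $d\ge2$ and

$$
m>0,\qquad m+\beta\le1,\qquad 3m\le1+\beta,\qquad\text{and we set}\quad \alpha=\frac{1+\beta-3m}{1+\beta+m}\in[0,1).
$$

This is the range of $(m,\beta)$ in [BBNP25, Theorem 3.5], apart from $m=0$, where that theorem gives no finite bound.

**Theorem 3.2 (Constellations and Spherical Codes).**

$$
\mathsf N_{\mathsf{SC}}(d-1,\alpha)\le\mathsf N_{\mathsf{MRB}}(d,m,\beta)\le\mathsf N_{\mathsf{SC}}(d,\alpha).
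$$

*Proof.* Given a constellation, let $S_i=U_i+V_i$ and $D_i=U_i-V_i$. Then $\|S_i\|^2\ge2(1+\beta+m)>0$ and $\|D_i\|^2\le2(1-\beta-m)$. Expanding gives

$$
\langle S_i,S_j\rangle=\langle D_i,D_j\rangle+2\langle U_i,V_j\rangle+2\langle U_j,V_i\rangle.\tag{3}
$$

For $i\ne j$, Cauchy–Schwarz and (2) bound the right side by

$$
2(1-\beta-m)+4(\beta-m)=2(1+\beta-3m)\le\alpha\|S_i\|\|S_j\|.
$$

So the vectors $S_i/\|S_i\|$ form a $(d,\alpha)$-code.

Conversely, given a $(d-1,\alpha)$-code $\{X_i\}$, let $\delta^2=(1+\beta+m)/2$ and

$$
U_i=\big(\delta X_i,\sqrt{1-\delta^2}\big),\qquad V_i=\big(\delta X_i,-\sqrt{1-\delta^2}\big).
$$

Matching inner products equal $2\delta^2-1=\beta+m$. The others are at most $\delta^2(1+\alpha)-1=\beta-m$. ∎

The second half is the construction behind [BBNP25, Theorem 3.3], with one coordinate fewer. The first half shows that this construction has the optimal exponential rate. It also transfers every upper bound on codes to constellations, including the following one, which we prove in Appendix A.

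**Proposition 1 (Rankin-Type Bound).** *For $d\ge2$ and $0\le\alpha<1$,*

$$
\mathsf N_{\mathsf{SC}}(d,\alpha)\le4d(d+1)(1-\alpha)^{-(d+1)/2}.
$$

Combining the two statements gives [BBNP25, Theorem 3.5], with $O(\log d)$ in place of $o(d)$.

**Theorem 3.3 (Size of Constellations).** *For fixed $m$ and $\beta$,*

$$
\mathsf N_{\mathsf{MRB}}(d,m,\beta)\le\exp\Big(-\frac d2\log(1-\alpha)+O(\log d)\Big).
$$

*Remark.* Identity (3) also recovers the restrictions on $(m,\beta)$ in [BBNP25, Theorem 3.4]. Suppose that the matching inner products have mean $p\ge\beta+m$ and the others have mean $q\le\beta-m$. Clearly $m+\beta\le1$. Sum (3) over all $i,j$ and use $\|\sum_i D_i\|^2\le N\sum_i\|D_i\|^2$ to get

$$
0\le2N^2(1-p)+4Np+4N(N-1)q.
$$

This is the inequality that [BBNP25] quotes from [LCS24]. Since $p-q\le2$, it gives $3m\le1+\beta+4/N$.

### 3.3 The Modality Gap

**Theorem 3.4 (Sharp Modality Gap).** *Let $N\ge d+2$, and let $U_1,\dots,U_N,V_1,\dots,V_N\in\mathbb R^d$ satisfy $\langle U_i,V_j\rangle<0$ for all $i\ne j$. Let $h$ be the point of $\operatorname{conv}(U_1,\dots,U_N)$ nearest to the origin. Then*

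$$
\langle h,U_i\rangle>0\ \text{ for all } i,\qquad\qquad\langle h,V_j\rangle<0\ \text{ for at least } N-d+1\text{ indices } j.
$$

*Proof.* Call $w\in\mathbb R^N$ a *weight vector* if it is nonzero and has nonnegative entries. By hypothesis,

$$
\text{if $w$ is a weight vector with $w_j=0$, then }\Big\langle\sum_iw_iU_i,\,V_j\Big\rangle<0.\tag{4}
$$

Write $h=\sum_ia_iU_i$ for a weight vector $a$. Suppose that $\langle h,V_j\rangle\ge0$ for $d$ indices, say $j=1,\dots,d$.

The vectors $U_1,\dots,U_{d+1}$ are linearly dependent, so $\sum_ic_iU_i=0$ for some nonzero $c$ supported on $\{1,\dots,d+1\}$. Choose its sign so that $c_{d+1}\le0$. By (4) with $j=d+2$, no multiple of $c$ is a weight vector. In particular, $c$ has a positive entry.

Let $\lambda=\min\{a_i/c_i: c_i>0\}\ge 0$, attained at an index $j$. Since $c_j>0$, we have $j\le d$. The vector $w=a-\lambda c$ is nonnegative and has $w_j=0$. It is nonzero because $a$ is not a multiple of $c$. As $\sum_iw_iU_i=h$, statement (4) gives $\langle h,V_j\rangle<0$, a contradiction.

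This proves the claim about the $V_j$, and it shows that $h\ne0$. Finally, $\|h+s(U_i-h)\|^2$ is minimized over $s\in[0,1]$ at $s=0$. Its derivative there is nonnegative, so $\langle h,U_i\rangle\ge\|h\|^2>0$. ∎

Normalizing $h$ gives [BBNP25, Theorem 3.6] with one exception fewer. The theorem applies to every constellation with $\beta<m$ and $N\ge d+2$.

An example with $d-1$ unavoidable exceptions appears in [BBNP25, Construction 3], so Theorem 3.4 is optimal. Here is a short version of that example.

**Construction 1 (Tightness of Theorem 3.4).** Let $d\ge3$ and $N\ge d+2$. Let $y_1,\dots,y_d\in\mathbb S^{d-2}$ be the vertices of a regular simplex, whose pairwise inner products are negative. Choose distinct $x_d,\dots,x_N\in\mathbb S^{d-2}$ so close to $y_d$ that $\langle x_i,y_k\rangle<0$ for all $k<d$. Choose $s\in(0,1)$ with $s^2>\max_{i\ne j}\langle x_i,x_j\rangle$, and set

$$
U_k=V_k=(y_k,0)\quad(k<d),\qquad U_i=\frac{(x_i,s)}{\sqrt{1+s^2}},\quad V_i=\frac{(x_i,-s)}{\sqrt{1+s^2}}\quad(i\ge d).
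$$

All matching inner products are positive and all others are negative. Any $h$ that is positive on every $U_i$ is also positive on $V_1,\dots,V_{d-1}$.

## 4 Limitations and Future Directions

Theorem 3.4, like its predecessor, needs every mismatched inner product to be negative. Trained models violate this on some pairs, so a version that tolerates violations would be useful. Theorem 3.2 identifies the growth rate of constellations with that of spherical codes, but it does not compute that rate. None of our results concerns the dynamics of training.

## A Omitted Proof from Section 3.2

*Proof of Proposition 1.* We may assume $\alpha>0$, since the case $\alpha=0$ follows by letting $\alpha\downarrow0$. Given a $(d,\alpha)$-code $X_1,\dots,X_N$, consider the solid caps

$$
A_i=\{z\in\mathbb R^d:\ \|z\|\le1,\ \langle z,X_i\rangle>\sqrt\alpha\}.
$$

If $z\in A_i\cap A_j$ with $i\neq j$, then

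$$
\langle X_i-\sqrt\alpha\,z,\;X_j-\sqrt\alpha\,z\rangle<\alpha-2\alpha+\alpha=0.
$$

At most $d+1$ vectors in $\mathbb R^d$ have pairwise negative inner products. Otherwise, Theorem 3.4 with $V_i=U_i$ would make some $\langle h,U_j\rangle$ both positive and negative. Hence each point of the unit ball lies in at most $d+1$ caps.

Let $\kappa_d$ be the volume of the unit ball in $\mathbb R^d$. Enclosing the ball in a cylinder gives $\kappa_d\le2\kappa_{d-1}$. Up to a null set, $A_i$ contains the cone with apex $X_i$ over the flat face of the cap. This cone has height $1-\sqrt\alpha\ge(1-\alpha)/2$ and base radius $\sqrt{1-\alpha}$. Therefore

$$
(d+1)\kappa_d\ \ge\ \sum_i\operatorname{vol}(A_i)\ \ge\ N\cdot\frac{1-\alpha}{2d}\,(1-\alpha)^{(d-1)/2}\kappa_{d-1}\ \ge\ \frac{N(1-\alpha)^{(d+1)/2}}{4d}\,\kappa_d ,
$$

which rearranges to the claim. ∎
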